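\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\dv}{\operatorname{div}}

\title{Exact Flow-Based Conformal Predictive Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction turns a nonconformity score into prediction sets with finite-sample coverage. Harris (2026) turns the same score into a predictive distribution by moving samples from a base measure along the score gradient to a random conformal level. We ask which laws this sampler can reproduce. We show that in dimension $d\ge3$ it reproduces every smooth positive density \emph{exactly}, starting from any base measure with a smooth density. The score that achieves this is continuously differentiable away from the point prediction. It can be taken uniformly close to a prescribed score, such as the $\ell_2$ score, so exact sampling costs an arbitrarily small change in the prediction sets. The proof is a Nash--Kuiper iteration for a nonlinear hyperbolic equation. Smoother scores behave in the opposite way. Among $C^2$ scores with a given nondegenerate minimum, at most one family of prediction sets is exact, and the highest-density sets are exact only for spherically symmetric laws. In regression, the construction converts any smooth positive conditional density model into a score whose sampler is, on average over the calibration data, at least as accurate as the model in Kullback--Leibler divergence.
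\end{abstract}

\section{Introduction}

Conformal methods attach prediction sets to an arbitrary model and guarantee their coverage under exchangeability alone \citep{vovk2005,lei2018}. Forecasting and simulation need more than sets, because they average over outcomes. For real responses, conformal predictive systems supply the missing distribution \citep{vovk2017}. For vector responses, recent methods use optimal transport \citep{ndiaye2025}, resampling by density rank \citep{chung2024}, or the latent space of a normalizing flow \citep{dheur2025}.

\citet{harris2026} proposed a sampler that needs only the score. It draws a point from a base measure, draws a conformal threshold, and follows the score gradient from the point to the threshold. The law of the endpoint is called a conformal predictive distribution (CPD). A CPD gives each conformal set its nominal mass, but this constrains just one of its $d$ dimensions. For the rest, Harris bounds the Wasserstein error and recommends smooth scores that track the negative log density. He also points out that the sampler may miss parts of a conformal boundary and is not by itself a generative model, and he suggests learning the score. This leaves a basic question: can any choice of score make the CPD equal to the true law, and what happens to the prediction sets if it does?

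Existing results on transport do not answer this. Classical flows between densities use unconstrained time-dependent velocity fields \citep{moser1965}. Work on autonomous fields \citep{denitti2024} and on universality of neural flows \citep{alvarez2026} treats fields run for a fixed time. Center-outward quantiles \citep{hallin2021} and Gauss-map transport \citep{bogachev2009} split a random vector into a level and a direction, but the direction need not be constant along gradient lines of the level. Closest in spirit are normalizing flows with orthogonal Jacobian columns or blocks \citep{gresele2021,cunningham2022}. For orthogonal columns, \citet{buchholz2022} prove local rigidity and give exact representations of rotation-invariant laws. In a CPD, one scalar function must determine both the prediction sets and the transport, and the stopping level is independent of the starting point.

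We show that one function is enough. For $d\ge3$, choose a smooth positive target density, a smooth base density and a reference score, with no relation among them. An arbitrarily small uniform perturbation of the score, of class $C^1$, makes the CPD equal to the target (Theorem~\ref{thm:main}). On every conformal boundary, the flow then samples the true conditional law. In regression this gives statements that hold for every calibration size (Corollary~\ref{cor:finite}).

We also show that this freedom disappears at higher regularity (Theorem~\ref{thm:rigid}). In particular, for a law with one nondegenerate mode, the negative log density is not an exact score for any base measure unless the law is spherically symmetric. The contrast is like that between $C^1$ and $C^2$ isometric embeddings \citep{nash1954,kuiper1955}, and the construction is a form of convex integration \citep{gromov1986}. That method has produced continuous solutions of the Euler equations \citep{delellis2013} and of certain hyperbolic systems \citep{chen2024}. The new ingredients here are an oscillation that reduces the failure of orthogonality at every point, and a correction that keeps the base measure exactly matched throughout.

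\section{Background}\label{sec:background}

Responses lie in $\R^d$. Smooth means $C^\infty$, and $|\cdot|$ is the Euclidean or Frobenius norm. Let $\Sph$ be the unit sphere with uniform probability measure $\sigma$. Put $Z=(0,1)\times\Sph$ and $m=ds\otimes\sigma$.

\subsection{Conformal Prediction}

Given a score $S(x,y)$ and calibration pairs $(X_i,Y_i)_{i\le n}$, split conformal prediction computes $S_i=S(X_i,Y_i)$. It returns $C_\alpha(x)=\{y:S(x,y)\le\tau_\alpha\}$, where $\tau_\alpha$ is the $\lceil(1-\alpha)(n+1)\rceil$-th smallest $S_i$. Under exchangeability this set has coverage at least $1-\alpha$.

We usually fix $x$, drop it from the notation, and translate the point prediction to the origin. Write $M=\R^d\setminus\{0\}$.

\begin{definition}[Scores]
A continuous $S:\R^d\to[0,\infty)$ with $S(0)=0$ is \emph{regular} if it is $C^1$ on $M$ with $\nabla S\ne0$, and $\{S\le\tau\}$ is compact for every $\tau<\sup S$. A regular score is
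\begin{itemize}
\item a \emph{reference score} if it is smooth on $M$ and $y\cdot\nabla S(y)>0$ for all small $y\neq0$;
\item \emph{nondegenerate} if $\nabla S(y)=Ay+o(|y|)$ as $y\to0$, with $A$ symmetric positive definite;
\item a \emph{Morse score} if it is nondegenerate and $C^2$ on $\R^d$.
\end{itemize}
\end{definition}

The $\ell_2$ score and the centered Gaussian and Student-$t$ likelihood scores are reference scores.

\subsection{Nonconformity Flows and Predictive Distributions}

For a level $\tau\in(0,\sup S)$ and a speed $\lambda>0$, the nonconformity flow of \citet{harris2026} is
\begin{equation}\label{eq:flow}
y'=-\lambda\,(S(y)-\tau)\frac{\nabla S(y)}{|\nabla S(y)|^2},\qquad y(0)=y_0\in M .
\end{equation}
We call it \emph{well posed} if, for all $y_0$ and $\tau$, it has a unique solution in $M$ for $t\ge0$ and that solution converges. The limit is denoted by $\Pi_\tau(y_0)$. Given a base probability measure $\mu$ on $M$, mixing uniformly over the finite conformal thresholds gives
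\begin{equation}\label{eq:cpd}
P^{\mathrm{CPD}}=\frac1n\sum_{i=1}^n(\Pi_{S_i})_\#\mu .
\end{equation}

Let the target $P$ have a smooth positive density $p$. Put $F(\tau)=P(S\le\tau)$, and call $U=F\circ S$ the \emph{rank} of the score. By $P(\cdot\mid S=\tau)$ we mean the law on $\{S=\tau\}$ with surface density proportional to $p/|\nabla S|$.

\begin{definition}[Exactness]
A regular score $S$ is \emph{exact for $(P,\mu)$} if its flow is well posed and
\[
\int_0^1(\Pi_{F^{-1}(s)})_\#\mu\,ds=P .
\]
\end{definition}

When the calibration responses have law $P$, the left side is the expectation of \eqref{eq:cpd} for every $n$.

\section{Method}\label{sec:method}

The base sample selects a gradient line of $S$, and the calibration data independently select a level on it. Exactness therefore has two parts. Under $P$ the level must be independent of the line, and $\mu$ must weight the lines as $P$ does. The first part forces
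\begin{equation}\label{eq:pde}
\dv\Big(p\,\frac{\nabla U}{|\nabla U|^2}\Big)=0\quad\text{on } M
\end{equation}
in the sense of distributions (Appendix~\ref{app:pde}). The principal part is a positive multiple of $I-2\nabla U\nabla U^\top/|\nabla U|^2$, so \eqref{eq:pde} is a quasilinear wave equation in which the level plays the role of time. Equations of this kind describe surfaces whose normal speed depends on their area element \citep{bordemann1998}.

\subsection{Constructing exact scores}

Equation \eqref{eq:pde} is one equation for one unknown and seems to leave no room to choose the prediction sets. Its $C^1$ solutions are nevertheless abundant.

\begin{theorem}[Exact representation]\label{thm:main}
Let $d\ge3$. Let $P$ have a smooth positive density, let $\mu$ be a probability measure with a smooth density, let $S_0$ be a reference score, and let $\varepsilon>0$. There are a regular score $S$ and a $C^1$ diffeomorphism $T:Z\to M$, with inverse $(U,\Theta)$, such that:
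\begin{enumerate}
\item Prediction sets: $\sup|S-S_0|\le\varepsilon$, and $S$ and $S_0$ have the same distribution function $F$ under $P$.
\item Flow: $U=F\circ S$, the flow of $S$ is well posed, and $\Pi_\tau(y_0)=T(F(\tau),\Theta(y_0))$.
\item Exactness: $T_\#m=P$ and $\Theta_\#\mu=\sigma$. Consequently
\[
(\Pi_\tau)_\#\mu=P(\cdot\mid S=\tau)\qquad\text{for every }\tau\in(0,\sup S),
\]
and $S$ is exact for $(P,\mu)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. By part 1, the set $\{S\le\tau\}$ has the same probability as $\{S_0\le\tau\}$ and lies between $\{S_0\le\tau-\varepsilon\}$ and $\{S_0\le\tau+\varepsilon\}$. By part 3, the deterministic flow covers each boundary with the correct weights, without tangential moves or rejection.

\paragraph{Construction}
We begin with smooth coordinates $T(s,\theta)$ in which $P$ is uniform, $s$ is close to the rank of $S_0$, and $\theta$ is uniform under $\mu$. They have every required property except one: the curves $s\mapsto T(s,\theta)$ are not orthogonal to the levels. Let $\beta$ be the tangent of the angle by which they fail. We compose $T$ with rapidly oscillating shears that preserve $P$. For a suitable wave direction, the shears that lower $\beta$ form a dumbbell, and the identity lies on its concave waist. A small loop inside the dumbbell can then have the identity as its average. Following this loop lowers $\beta$ by a fixed factor at every phase, while changing $DT$ by only $O(\sqrt\beta)$. The iteration therefore converges in $C^1$. The waist needs two shear directions, which is why we assume $d\ge3$.

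The resulting score is rough, but its sampler is stable under $C^1$ approximation.

\begin{corollary}[Stability]\label{cor:stable}
Let $S$ be as in Theorem~\ref{thm:main}, and let smooth functions $S^{(j)}$ converge to $S$ in $C^1_{\mathrm{loc}}(M)$. Draw $Y\sim P$ and $Y_0\sim\mu$ independently. Almost surely, for all large $j$ the flow of $S^{(j)}$ from $Y_0$ to the level $S^{(j)}(Y)$ converges. As $j\to\infty$ its endpoint tends to $\Pi_{S(Y)}(Y_0)$, which has law $P$.
\end{corollary}

The proof is in Appendix~\ref{app:cors}. Networks with one hidden $\tanh$ layer are dense in $C^1$ on compact sets \citep{hornik1991}. Hence CPDs with such scores and a fixed Gaussian base measure approximate every target in Theorem~\ref{thm:main} weakly.

\subsection{Rigidity of smoother scores}

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $d\ge2$ and let $P$ have a smooth positive density $p$.
\begin{enumerate}
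\item Uniqueness: Let $S_1$ be a Morse score, and let $S_2$ be a nondegenerate score in $C^{1,\gamma}_{\mathrm{loc}}(M)$ with $\gamma>1/3$. If each is exact for $P$ and some base measure, then they have the same family of sublevel sets.
\item Density scores: Let $S$ be a Morse score on whose level sets $p$ is constant. Then $S$ is exact for $P$ and some base measure if and only if $S$, and hence $p$, is a function of $|y|$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rigid}. Suppose $S_0=\log p(0)-\log p$ is a Morse score, so that its sublevel sets are the minimum-volume prediction sets. Equation \eqref{eq:pde} involves only the sublevel sets. Thus, unless $P$ is spherically symmetric, no regular score with exactly these sets is exact. For $d\ge3$, Theorem~\ref{thm:main} removes the obstruction as soon as the score may move by any $\varepsilon>0$.

\subsection{Forecast skill in finite samples}

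Now restore the covariate, which takes values in a standard Borel space. Let $(X,Y)$ and the calibration pairs be i.i.d., with conditional laws $P_x$ that have densities. Fix a working model $\widehat P_x$ with smooth positive densities $\hat p_x$, base measures $\mu_x$ with smooth densities, and reference scores $S_0(x,\cdot)$ centered at predictions $\hat y(x)$. These objects are jointly Borel and do not depend on the calibration data. Let $U_0(x,\cdot)$ be the rank of $S_0(x,\cdot)$ under $\widehat P_x$.

\begin{corollary}[Finite samples]\label{cor:finite}
Let $d\ge3$ and $\varepsilon>0$. There is a Borel score $U(x,y)$ that, for almost every $x$, is regular, has a well-posed flow, and is within $\varepsilon$ of $U_0(x,\cdot)$, with the following properties. Let $g$ be the density of $U(X,Y)$, and let $\widetilde P_x$ have density $\hat p_x(y)\,g(U(x,y))$.
\begin{enumerate}
\item For every $n$ and almost every $x$, flowing $n$ independent draws from $\mu_x$ to the levels $U(X_1,Y_1),\dots,U(X_n,Y_n)$ gives an i.i.d.\ sample from $\widetilde P_x$.
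\item For every $f\in L^2(\widetilde P_x)$, the forecast $\int f\,dP_x^{\mathrm{CPD}}$ has mean $\int f\,d\widetilde P_x$ and variance at most $\operatorname{Var}_{\widetilde P_x}(f)/n$.
\item If $\mathbb E\,\mathrm{KL}(P_X\|\widehat P_X)<\infty$, then
\[
\mathbb E\,\mathrm{KL}(P_X\|\widetilde P_X)=\mathbb E\,\mathrm{KL}(P_X\|\widehat P_X)-\int_0^1g\log g\ \le\ \mathbb E\,\mathrm{KL}(P_X\|\widehat P_X).
\]
In particular, a correct model gives $\widetilde P_x=P_x$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cors}. The randomness in parts 1 and 2 includes the calibration data. Conformal coverage holds whether or not the model is correct. Reweighting a density by the law of a rank is familiar from recalibration \citep{chung2024,dheur2025}. What the corollary adds is that the gradient sampler attains this law, from a base measure unrelated to the model.

\section{Examples}\label{sec:examples}

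Let $d\ge3$ throughout this section.

\paragraph{Round sets with a multimodal forecast}
Let $P$ be any finite mixture of nondegenerate Gaussians and let $S_0(y)=|y|$. Let $\mu$ have a smooth density supported in a tiny ball far from the modes. Theorem~\ref{thm:main} gives a score whose level sets are within $\varepsilon$ of spheres and whose sampler has law $P$. So the shape of the conformal sets, known to any finite precision, does not limit the quality of the forecast.

\paragraph{Gaussian residuals}
Let $P=N(0,\Sigma)$, with $\Sigma$ not a multiple of the identity. By Theorem~\ref{thm:rigid}, the correctly specified score $y^\top\Sigma^{-1}y$ is not exact, even when $\mu=P$. In that case the flow turns perfect samples into samples from a different law. By Theorem~\ref{thm:main}, an arbitrarily small uniform perturbation of the score repairs this.

\paragraph{Roughness is necessary}
Let $P=\mu=N(0,I)$. Let $S_0$ be a reference score that equals $|y|^2$ near the origin but is not radial. The construction leaves $S_0$ unchanged near the origin (see the end of Appendix~\ref{app:main}). For small $\varepsilon$ it therefore gives an exact score that is nondegenerate and not radial. Since $|y|^2$ is also exact, Theorem~\ref{thm:rigid} shows that no such score lies in $C^{1,\gamma}_{\mathrm{loc}}(M)$ with $\gamma>1/3$.

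\section{Discussion}

In dimension at least three, nonconformity flows can sample any smooth positive density exactly, with prediction sets arbitrarily close to those of a chosen reference score. Smoothness and agreement with the density are natural goals when designing a score. Theorem~\ref{thm:rigid} shows that, for Morse scores, imposing both rules out exactness outside the spherical case.

Theorem~\ref{thm:main} is a representation theorem and does not give an efficient algorithm. The score depends on the base measure and on the target or working model. Its trajectories may be very long, and we give no bound on the network size in Corollary~\ref{cor:stable}. Some condition on $\mu$ is unavoidable, since an empirical base measure confines the CPD to finitely many curves. We leave open the case $d=2$, the H\"older exponents $0<\gamma\le1/3$, and the description of the densities that admit an exact smooth score.

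\appendix

\section{The exactness equation}\label{app:pde}

Let $S$ be regular. Near any point of $M$, the function $S$ and $d-1$ Cartesian coordinates form a coordinate system. A partition of unity then gives
\[
F'(\tau)=\int_{\{S=\tau\}}\frac{p}{|\nabla S|}>0 .
\]
It also shows that $F$ and $U$ are $C^1$, and are $C^{1,\gamma}_{\mathrm{loc}}$, $C^2$ or smooth whenever $S$ is so on $M$.

\begin{lemma}\label{lem:pde}
Let $S$ be a regular score with rank $U$.
\begin{enumerate}
\item If $S$ is exact for $(P,\mu)$, then $U$ solves \eqref{eq:pde}.
\item Suppose $(U,\Theta):M\to Z$ is a $C^1$ diffeomorphism with inverse $T$, and $\partial_sT$ is parallel to $(\nabla U)\circ T$. Then the flow is well posed and $\Pi_\tau(y_0)=T(F(\tau),\Theta(y_0))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $X=\nabla U/|\nabla U|^2$. The shells $\{s_1\le U\le s_2\}$, $0<s_1<s_2<1$, are compact. By Peano's theorem, each $y_0\in M$ therefore lies on an integral curve $\Gamma:(0,1)\to M$ of $X$ with $U(\Gamma(s))=s$. The time change
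\[
y(t)=\Gamma\big(F(\tau+(S(y_0)-\tau)e^{-\lambda t})\big)
\]
solves \eqref{eq:flow} and converges to $\Gamma(F(\tau))$.

In part 1, uniqueness gives $\Gamma(s)=\Pi_{F^{-1}(s)}(y_0)$. So for $f\in C_c^1(M)$,
\[
\int X\cdot\nabla f\,dP=\int\!\!\int_0^1\frac{d}{ds}f\big(\Pi_{F^{-1}(s)}(y_0)\big)\,ds\,d\mu(y_0)=0 .
\]
In part 2, $D\Theta\,\nabla S=0$. Along any solution, $\Theta$ is constant and $S-\tau$ equals $(S(y_0)-\tau)e^{-\lambda t}$. These two facts determine the solution and its limit.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $P,\mu,S_0,\varepsilon$. Let $\rho=d\mu/dP$, let $F$ be the distribution function of $S_0$, and put $U_0=F\circ S_0$. Choose a continuous function $\varepsilon_0$ on $(0,1)$ with $0<\varepsilon_0(s)\le\frac12\min(s,1-s)$ such that
\begin{equation}\label{eq:eps}
|s'-s|\le\varepsilon_0(s)\quad\Longrightarrow\quad|F^{-1}(s')-F^{-1}(s)|\le\varepsilon .
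\end{equation}
Constants may depend on $d$. We write $\mathbb T=\R/2\pi\mathbb Z$.

A \emph{chart} is a smooth diffeomorphism $T:Z\to M$ with $T_\#m=P$. At $z\in Z$, let $X=\partial_sT(z)$, and let $\xi$ be the gradient at $T(z)$ of the first component of $T^{-1}$. Since $\xi\cdot X=1$, the matrix $E_T(z)=X\xi^\top$ lies in the manifold $\mathcal E$ of rank-one projections. Define the \emph{defect}
\[
\beta(E)=|E-E^\top|/\sqrt2,\qquad\beta_T=\beta\circ E_T .
\]
It vanishes exactly when $X$ and $\xi$ are parallel. For two charts,
\begin{equation}\label{eq:conj}
E_{T'}=JE_TJ^{-1},\qquad J=DT'(DT)^{-1}.
\end{equation}

\paragraph{Lowering the defect at one point}
For $b>0$ define a matrix norm by
\[
\|H\|_b=b^{-1/2}|H|+b^{-1}|H-H^\top| .
\]
Note that $|\beta(E)-\beta(E_0)|\le b\|E-E_0\|_b$.

\begin{lemma}[Loops]\label{lem:loop}
For each $B\ge1$ there are $r,c\in(0,1)$ and $C\ge1$ with the following property. Let $E_0\in\mathcal E$ have defect $b\in(0,B]$. Then there are a unit vector $k$ and a smooth map $a(E,h,t)\in k^\perp$, defined for
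\[
E\in\mathcal E,\quad\|E-E_0\|_b<r,\quad|h|<r,\quad t\in\mathbb T,
\]
that has mean zero in $t$ and vanishes when $h=0$. On this domain $k\cdot Ek\ne0$, and $E'=(I+ak^\top)E(I+ak^\top)^{-1}$ satisfies
\[
|a|\le C|h|\sqrt b,\qquad\|E'-E\|_b\le C|h|,\qquad\beta(E')\le(1-ch^2)\beta(E).
\]
\end{lemma}

\begin{proof}
Constants in $O(\cdot)$ and $\asymp$ depend on $B$ but not on $b$ or $r$, once $r$ is small enough.

\textbf{Step 1 (coordinates).}
Let $k$ be a unit vector with $\eta:=k\cdot Ek\neq0$. Then
\[
E=(k+u)(\eta k+v)^\top,\qquad u=Ek/\eta-k,\qquad v=E^\top k-\eta k,
\]
with $u,v\in k^\perp$ and $\eta=1-u\cdot v$. For $a\in k^\perp$, conjugation by $I+ak^\top$ replaces $u$ by $u+a$ and fixes $v$.

Suppose $\nu:=|v|>0$. Write $v=\nu e$ and $u=xe+w$ with $w\perp k,e$. With the notation $f\wedge g=fg^\top-gf^\top$,
\begin{equation}\label{eq:skew}
E-E^\top=q(x)\,k\wedge e+w\wedge\big((1-\nu x)k+\nu e\big),\qquad q(x)=\nu x^2-x+\nu .
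\end{equation}
The two terms are orthogonal, so
\begin{equation}\label{eq:beta}
\beta(E)^2=q(x)^2+|w|^2W(x),\qquad W(x)=(1-\nu x)^2+\nu^2 .
\end{equation}

\textbf{Step 2 (wave direction).}
Since $d\ge3$, there are orthonormal vectors $f_1,f_2,f_3$ with $E_0=(f_1+bf_2)f_1^\top$. Define $\vartheta\in(0,\pi/4)$ by $\cot2\vartheta=b/\sqrt2$, and set
\[
k=\cos\vartheta\,f_1-\sin\vartheta\,(f_2+f_3)/\sqrt2 .
\]
At $E_0$ we find
\[
\eta=\cos^2\vartheta-\tfrac12\cos2\vartheta=\tfrac12,\qquad
\nu=\tfrac12\tan\vartheta,\qquad x=\frac1{2\nu},\qquad q(x)=\nu-\frac1{4\nu}=-\frac b{\sqrt2}.
\]
In particular, $\nu<1/2$ and $\nu\asymp1$.

Now let $\|E-E_0\|_b<r$. The quantities $\eta,u,\nu,e$ differ from their values at $E_0$ by $O(r\sqrt b)$, and $\beta(E)=b+O(rb)$. By \eqref{eq:skew},
\[
q(x)=k\cdot(E-E^\top)e=-b/\sqrt2+O(rb),\qquad q'(x)=1-2\eta=O(r\sqrt b).
\]

\textbf{Step 3 (the concave waist).}
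Keep $E$ fixed and put $G=\beta(E)^2-q^2$. Since $q''=2\nu$, on the interval $[x-r\sqrt b,\,x+r\sqrt b]$ we have
\[
q'=O(r\sqrt b),\qquad q=-b/\sqrt2+O(rb),\qquad G=b^2/2+O(rb^2).
\]
At a point $x'$ of this interval,
\[
(\log G)''=\frac{-2qq''-2q'^2}{G}-\frac{4q^2q'^2}{G^2}=\frac{4\sqrt2\,\nu+O(r)}b,
\qquad
(\log W)''=\frac{2\nu^2\big(\nu^2-(1-\nu x')^2\big)}{W^2}.
\]
The last expression is bounded. It is also at most $O(r\sqrt b)$, because $1-\nu x'=\frac12+O(r\sqrt b)$ and $\nu\le\frac12+O(r\sqrt b)$.

Let $\phi=\sqrt{G/W}$. As $b\le B$, for small $r$ we obtain $\phi\asymp b$, $(\log\phi)'=O(b^{-1/2})$ and $(\log\phi)''\asymp b^{-1}$. Therefore
\begin{equation}\label{eq:phi}
\phi'=O(\sqrt b),\qquad\phi''=\phi\,\big[(\log\phi)''+(\log\phi)'^2\big]\asymp1 .
\end{equation}
By \eqref{eq:beta}, $|w|=\phi(x)$.

\textbf{Step 4 (the loop).}
Set
\[
x_t=x+h\sqrt b\cos t,\qquad\bar\phi=\frac1{2\pi}\int_{\mathbb T}\phi(x_t)\,dt,\qquad w_t=\frac{\phi(x_t)}{\bar\phi}\,w,\qquad a=(x_t-x)e+w_t-w .
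\]
The map $a$ is smooth, has mean zero, and vanishes when $h=0$. By \eqref{eq:phi}, $\bar\phi-\phi(x)\asymp h^2b$. Hence $\kappa=\phi(x)/\bar\phi$ satisfies $1-\kappa\asymp h^2$. Since $|w_t|=\kappa\phi(x_t)$, formula \eqref{eq:beta} gives
\[
\beta(E')^2=q(x_t)^2+\kappa^2G(x_t)=\beta(E)^2-(1-\kappa^2)G(x_t).
\]
As $G\asymp\beta(E)^2$, this proves the third inequality.

Finally, $x_t-x=O(|h|\sqrt b)$, while $w_t-w$ and $q(x_t)-q(x)$ are $O(|h|b)$. So $a$ and $E'-E$ are $O(|h|\sqrt b)$, and by \eqref{eq:skew} the skew part of $E'-E$ is $O(|h|b)$.
\end{proof}

\paragraph{Matching the base measure}
Let $\Omega_1,\dots,\Omega_L$ be the vector fields $\theta_i\partial_j-\theta_j\partial_i$, $i<j$, on $\Sph$, and let $R^l_t$ be the rotation flow of $\Omega_l$. The spherical Laplacian is $\Delta=\sum_l\Omega_l^2$. Let $I_1,\dots,I_L\subset(0,1)$ be disjoint compact intervals, and let $\varphi_l$ be smooth with support in the interior of $I_l$. For a smooth $f\ge0$ on $Z$, put
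\[
g_0[f](\theta)=\int_0^1f(s,\theta)\,ds,\qquad
g_l[f](u,\theta)=\int_{I_l}\varphi_l'(s)\,f\big(s,R^l_{u\varphi_l'(s)}\theta\big)\,ds\quad(1\le l\le L).
\]
For a chart $T$, the function $g_0[\rho\circ T]$ is the density of the coordinate $\theta$ under $\mu$.

\begin{lemma}[Balancing]\label{lem:balance}
Let $f_N$ be smooth probability densities on $(Z,m)$ that are locally bounded uniformly in $N$. Suppose that $g_0[f_N]\to1$ in $C^\infty(\Sph)$. Suppose also that, for some $u_0>0$ and each $l\ge1$, $g_l[f_N]$ converges in $C^\infty([-u_0,u_0]\times\Sph)$ to a positive function.

Then for large $N$ there are smooth $m$-preserving diffeomorphisms $\Psi_N$ of $Z$, equal to the identity outside $\bigcup_lI_l\times\Sph$, such that $\Psi_N\to\mathrm{id}$ in $C^\infty$ and
\[
g_0[f_N\circ\Psi_N]\equiv1,\qquad g_l[f_N\circ\Psi_N](0,\cdot)>0\quad(1\le l\le L).
\]
\end{lemma}

\begin{proof}
The function $1-g_0[f_N]$ has mean zero. Set $h_l=\Omega_l\Delta^{-1}(1-g_0[f_N])$. Then $h_l\to0$ in $C^\infty$ and $\sum_l\Omega_lh_l=1-g_0[f_N]$. By the implicit function theorem, for large $N$ the scalar equation
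\[
\int_0^{\omega_l(\theta)}g_l[f_N](u,\theta)\,du=h_l(\theta)
\]
has a smooth solution $\omega_l$, and $\omega_l\to0$ in $C^\infty$.

Drop the index $l$. On $I\times\Sph$ define
\[
\Psi^{(1)}(s,\theta)=\big(s+\varphi(s)\,\Omega\omega(\theta),\ \theta\big),\qquad
\Psi^{(2)}(s,\theta)=\big(s,\ R_{\omega(\theta)\varphi'(s)}\theta\big).
\]
For large $N$, both are diffeomorphisms of $I\times\Sph$ equal to the identity near its boundary. Both have Jacobian $1+\varphi'\,\Omega\omega$. Hence $\Psi_N:=\Psi^{(2)}\circ(\Psi^{(1)})^{-1}$ preserves $m$. Changing variables in $s$,
\begin{align*}
\int_If_N\circ\Psi_N\,ds
&=\int_If_N(s,R_{\omega\varphi'}\theta)\,(1+\varphi'\,\Omega\omega)\,ds\\
&=\int_If_N\,ds+\Omega\Big[\int_I\int_0^{\omega(\theta)\varphi'(s)}f_N(s,R_t\theta)\,dt\,ds\Big].
\end{align*}
The second equality uses $\Omega[f_N(s,R_t\theta)]=\partial_t[f_N(s,R_t\theta)]$. The substitution $t=u\varphi'(s)$ shows that the bracket equals $h$. Summing over $l$ gives $g_0[f_N\circ\Psi_N]=1$.

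The same change of variables in $s$ gives $g_l[f_N\circ\Psi_N](0,\theta)=g_l[f_N](\omega_l(\theta),\theta)+o(1)$, uniformly in $\theta$. This is positive for large $N$.
\end{proof}

Call a chart $T$ \emph{good} if
\begin{itemize}
\item[(G1)] $|U_0(T(s,\theta))-s|<\varepsilon_0(s)$ on $Z$;
\item[(G2)] $g_0[\rho\circ T]\equiv1$;
\item[(G3)] $g_l[\rho\circ T](0,\cdot)>0$ for $1\le l\le L$.
\end{itemize}
If $\mu=P$, then (G2) is automatic. In that case we omit (G3), the intervals $I_l$, and every use of Lemma~\ref{lem:balance}.

\begin{lemma}[Initial chart]\label{lem:init}
For a suitable choice of $I_l$ and $\varphi_l$, a good chart exists.
\end{lemma}

\begin{proof}
\textbf{Step 1 (a chart with the right levels).}
A small level set of $S_0$ is a smooth radial graph over $\Sph$. Flowing it along $\nabla U_0/|\nabla U_0|^2$ gives a diffeomorphism $Z\to M$ that pulls $U_0$ back to $s$. It pulls $P$ back to a smooth positive density $j_s(\theta)$. Since $U_0$ is uniform under $P$, $\int j_s\,d\sigma=1$.

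Following \citet{moser1965}, the flow of $\nabla\Delta^{-1}(1-j_s)/(1-t+tj_s)$ over $0\le t\le1$ carries $\sigma$ to $j_s\sigma$, and it depends smoothly on $s$. Precomposing with these maps gives a chart $T_*$ with $U_0\circ T_*=s$. If $\mu=P$ we are done, so assume $\mu\ne P$.

\textbf{Step 2 (the functions $\varphi_l$).}
Put $f=\rho\circ T_*$ and $\bar f(s)=\int f(s,\cdot)\,d\sigma$. We first arrange that $\bar f$ is not constant. If it is constant, then it equals $1$, and $\Omega f\not\equiv0$ for some $\Omega=\Omega_l$ because $f\not\equiv1$. Take $A=\chi(s)\Omega f\not\equiv0$ with $0\le\chi\in C_c^\infty(0,1)$. The field $(\Omega A)\partial_s-(\partial_sA)\Omega$ is compactly supported and divergence free. Its flow $\Phi_t$ satisfies
\[
\frac d{dt}\Big|_{t=0}\int s\,(f\circ\Phi_{-t})\,dm=\int f\,\Omega A\,dm=-\int\chi(\Omega f)^2\,dm\ne0 .
\]
Replacing $T_*$ by $T_*\circ\Phi_{-t}$ for small $t\neq0$ makes $\int s\bar f\,ds\ne1/2$.

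We may thus assume that $\bar f$ is not constant and $|U_0\circ T_*-s|<\varepsilon_0(s)/2$. Choose the $I_l$ inside an interval where $\bar f'\ne0$. Let $\varphi_l=-\chi_l\bar f'$ with nonzero bump functions $\chi_l\ge0$. Then $\int\varphi_l'\bar f\,ds>0$.

\textbf{Step 3 (averaging).}
We use level-dependent rotations, a standard family of measure-preserving maps \citep{hyvarinen1999}. Cover $(0,1)$ by a locally finite family of compact intervals $J_1,J_2,\dots$ with disjoint interiors, where $J_1$ contains every $I_l$.

For each $i$ there is a sequence of smooth curves $O:J_i\to SO(d)$, equal to the identity near the endpoints, such that the image of $ds$ under $s\mapsto(s,O(s))$ converges weakly to $ds\otimes\mathrm{Haar}$. Indeed, $SO(d)$ is connected, so one can take a loop that spends nearly all its time at the atoms of a discrete approximation to Haar measure, and traverse it many times. Weak convergence is uniform over bounded equicontinuous families, so it also applies to every derivative in the parameters $(u,\theta)$. Along these sequences,
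\[
\int_{J_i}f(s,O(s)\theta)\,ds\to\int_{J_i}\bar f\,ds,\qquad
\int_{I_l}\varphi_l'(s)f\big(s,O(s)R^l_{u\varphi_l'(s)}\theta\big)\,ds\to\int\varphi_l'\bar f\,ds
\]
in $C^\infty(\Sph)$ and $C^\infty([-1,1]\times\Sph)$, respectively.

Given $N$, choose the curve on $J_i$ so that these errors are at most $2^{-i-N}$ in $C^{i+N}$. The curves join to a smooth $O_N:(0,1)\to SO(d)$, and $f_N(s,\theta)=f(s,O_N(s)\theta)$ satisfies the hypotheses of Lemma~\ref{lem:balance}. Put $T_N(s,\theta)=T_*(s,O_N(s)\theta)$. For large $N$, the chart $T_N\circ\Psi_N$ satisfies (G2) and (G3). It satisfies (G1) because $|U_0\circ T_N-s|<\varepsilon_0(s)/2$, while $\Psi_N\to\mathrm{id}$ with support in a fixed compact set.
\end{proof}

From now on $I_l$ and $\varphi_l$ are fixed.

\paragraph{Realizing a loop}
To preserve $P$, we generate oscillations by divergence-free flows, as in \citet{muller1999}.

\begin{lemma}[One oscillation]\label{lem:osc}
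Let $T$ be good, let $k$ be a unit vector, and let $D\subset Z$ be a compact set on which $k\cdot\partial_sT\ne0$. Let $a:Z\times\mathbb T\to k^\perp$ be smooth, with mean zero in $t$ and with $a(z,\cdot)=0$ for $z\notin D$.

For every $\delta>0$ there is a good chart $T'$, equal to $T$ outside $D\cup\bigcup_lI_l\times\Sph$, such that $|T'-T|\le\delta$ and every $z\in Z$ has a phase $t$ with
\[
\big|DT'(z)DT(z)^{-1}-I-a(z,t)k^\top\big|\le\delta .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (a flow that preserves $P$).}
Let $\Lambda(y,t)\in k^\perp$ be the mean-zero periodic solution of $\partial_t^2\Lambda=a(T^{-1}y,t)$. With the divergence taken along rows, put
\[
V_N(y)=\frac1{N^2p(y)}\dv_y\Big[p(y)\,(\Lambda k^\top-k\Lambda^\top)(y,Nk\cdot y)\Big].
\]
This field is supported in $T(D)$, and antisymmetry gives $\dv(pV_N)=0$. So its time-one map $\psi_N$ is a diffeomorphism of $M$ that preserves $P$.

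Since $\Lambda\perp k$, we have $V_N(y)=(N^{-1}\partial_t\Lambda+N^{-2}\Lambda_1)(y,Nk\cdot y)$ for a fixed smooth $\Lambda_1$. With $t=Nk\cdot y$ and $\epsilon=1/N$, the flow solves
\[
\dot y=\epsilon\,\partial_t\Lambda(y,t)+\epsilon^2\Lambda_1(y,t),\qquad\dot t=\epsilon\,k\cdot\Lambda_1(y,t).
\]
This system is smooth in $\epsilon$ and vanishes at $\epsilon=0$. Hence $\psi_N(y)=y+N^{-1}G(y,Nk\cdot y,1/N)$, where $G$ is smooth, periodic in $t$, zero for $y\notin T(D)$, and equal to $\partial_t\Lambda$ at $\epsilon=0$. Thus, uniformly in $y$,
\begin{equation}\label{eq:dpsi}
D\psi_N(y)=I+a(T^{-1}y,Nk\cdot y)\,k^\top+O(1/N).
\end{equation}

\textbf{Step 2 (restoring the base measure).}
Put $f=\rho\circ T$ and $f_N=\rho\circ\psi_N\circ T$. Then
\[
f_N(z)=f(z)+N^{-1}H\big(z,Nk\cdot T(z),1/N\big),
\]
where $H$ is smooth, periodic in its second argument, and zero for $z\notin D$. The functionals $g_0$ and $g_l$ integrate along curves with velocity $\partial_s$ or $\partial_s+u\varphi_l''\Omega_l$. Choose $u_0$ so small that, for $|u|\le u_0$, the derivative of $k\cdot T$ along these curves is nonzero on $D$ and $g_l[f](u,\cdot)>0$.

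Split $H$ into its mean in $t$ and a remainder. The mean contributes $O(1/N)$ to $g_0[f_N]$ and $g_l[f_N]$ in every $C^j$ norm. For the remainder, integrate by parts in $s$ using its mean-zero primitive in $t$. This gains a factor $1/N$ and leaves an integral of the same form, so it can be repeated any number of times. Each derivative in $(u,\theta)$ costs at most a factor $N$ and also preserves that form. Hence $g_0[f_N]\to1$ and $g_l[f_N]\to g_l[f]$ in $C^\infty$.

Let $\Psi_N$ be given by Lemma~\ref{lem:balance}, and set $T'=\psi_N\circ T\circ\Psi_N$. This chart satisfies (G2) and (G3). It differs from $T$ only on a fixed compact set and tends to $T$ uniformly, so (G1) holds for large $N$. Finally,
\[
DT'(z)DT(z)^{-1}=D\psi_N\big(T(\Psi_Nz)\big)\,\big[D(T\circ\Psi_N)(z)\,DT(z)^{-1}\big].
\]
The bracket tends to $I$, and $a(\Psi_Nz,t)-a(z,t)\to0$, uniformly in $(z,t)$. The claim follows from \eqref{eq:dpsi} with $t=Nk\cdot T(\Psi_Nz)$.
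\end{proof}

\begin{lemma}[One stage]\label{lem:stage}
For each $B\ge1$ there are $c_B\in(0,1)$ and $C_B\ge1$ with the following property. Let $T$ be good, let $K\subset Z$ be compact with $\beta_T\le B$ on $K$, and let $\delta>0$. There is a good chart $T'$ such that
\[
\beta_{T'}\le(1-c_B)\beta_T+\delta\quad\text{on }K
\]
and, pointwise on $Z$,
\[
\beta_{T'}\le\beta_T+\delta,\qquad|T'-T|\le\delta,\qquad|DT'(DT)^{-1}-I|\le C_B\sqrt{\beta_T}+\delta .
\]
\end{lemma}

\begin{proof}
Take $r,c,C$ from Lemma~\ref{lem:loop} and put $h=r/(2^{d+3}C)$. Let $K'=K\cap\{\beta_T\ge\delta/2\}$. If $K'$ is empty, take $T'=T$.

Otherwise, take the cubes of a fine grid that meet $T(K')$, enlarge them slightly, and pull them back by $T$. This gives $\chi_1,\dots,\chi_n\in C_c^\infty(Z,[0,1])$ and points $z_i\in K'$ with the following properties. We have $\max_i\chi_i=1$ on $K'$, each point lies in at most $2^d$ supports, and
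\[
\|E_T(z)-E_T(z_i)\|_{b_i}\le r/4\quad\text{on }\operatorname{supp}\chi_i,\qquad b_i:=\beta_T(z_i)\in[\delta/2,B].
\]
In particular, $\beta_T/b_i\in[3/4,5/4]$ on $\operatorname{supp}\chi_i$. So $\|\cdot\|_{b_i}\le2\|\cdot\|_{b_j}$ whenever the two supports meet.

Let $k_i$ and $a_i$ be given by Lemma~\ref{lem:loop} for $E_T(z_i)$. Fix $\delta'>0$, small in terms of $n,\delta,B$. Starting from $T_0=T$, obtain $T_i$ from $T_{i-1}$ by Lemma~\ref{lem:osc} with
\[
k=k_i,\qquad D=\operatorname{supp}\chi_i,\qquad a(z,t)=a_i\big(E_{T_{i-1}}(z),\,h\chi_i(z),\,t\big),
\]
where $a$ is extended by zero. By \eqref{eq:conj} and compactness, we can choose the tolerance below $\delta'$ and so small that $E_{T_i}(z)$ is within $\delta'$ of the conjugate of $E_{T_{i-1}}(z)$ by $I+ak^\top$.

We check by induction that each step is allowed. At a point $z\in\operatorname{supp}\chi_i$, at most $2^d$ earlier steps had $a\ne0$. Therefore
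\[
\|E_{T_{i-1}}(z)-E_T(z_i)\|_{b_i}\le\frac r4+2^{d+1}Ch+n\delta'\big(b_i^{-1/2}+2b_i^{-1}\big)<r .
\]
So $a$ is defined and smooth. Moreover $k_i\cdot E_{T_{i-1}}k_i\ne0$ on $D$, which implies $k_i\cdot\partial_sT_{i-1}\ne0$ there.

Set $T'=T_n$ and $c_B=ch^2$. Then $|T'-T|\le n\delta'$ and
\[
\beta_{T'}\le\beta_T\prod_i(1-c_B\chi_i^2)+2n\delta' .
\]
When $2n\delta'\le\delta/2$ this gives both bounds on $\beta_{T'}$, since $\beta_T<\delta/2$ on $K\setminus K'$.

The matrix $DT'(DT)^{-1}$ is a product of $n$ factors, each within $\delta'$ of some $I+ak^\top$. At most $2^d$ of these vectors $a$ are nonzero, and each has length at most $Ch\min(\sqrt B,2\sqrt{\beta_T})$. For small $\delta'$ this gives the last bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1 (iteration).}
Start from a good chart $T^0$. Let $K_0=\emptyset$, and for $j\ge1$ put
\[
K_j=\big[\tfrac1{j+2},\tfrac{j+1}{j+2}\big]\times\Sph,\qquad B_j=1+\max_{K_j}\beta_{T^0},\qquad\delta_j=\big(2^{-j-2}c_j/C_j\big)^2,
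\]
where $c_j,C_j$ are the constants of Lemma~\ref{lem:stage} for $B_j$.

Round $j$ starts from a good chart whose defect is at most $\delta_j$ on $K_{j-1}$. It applies Lemma~\ref{lem:stage} on $K_j$ repeatedly, with tolerances
\[
\min\big\{2^{-j-i-1},\ \tfrac{c_j}2(1-\tfrac{c_j}2)^i\delta_j\big\},\qquad i=0,1,\dots
\]
The tolerances of all rounds sum to at most $1$, so the defect on $K_j$ never exceeds $B_j$. By induction, after $i$ stages of round $j$ the defect is at most $(1-c_j/2)^iB_j$ on $K_j$, and at most $(1-c_j/2)^i\delta_j$ on $K_{j-1}$. End the round when the first bound falls below $\delta_{j+1}$.

On $K_{j-1}$, the sum of $|DT'(DT)^{-1}-I|$ over the stages of round $j$ is at most
\[
C_j\sqrt{\delta_j}\sum_{i\ge0}(1-c_j/4)^i+2^{-j}=2^{1-j}.
\]
This is summable in $j$. So the charts converge uniformly, and their differentials and inverse differentials converge locally uniformly. The limit $T$ is a $C^1$ local diffeomorphism with $\beta_T\equiv0$ and
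\begin{equation}\label{eq:close}
|U_0(T(s,\theta))-s|\le\varepsilon_0(s)\le\tfrac12\min(s,1-s).
\end{equation}

\textbf{Step 2 (the limit map).}
By \eqref{eq:close}, $T$ maps $Z$ properly into $M$, so it is a covering map. Since $Z$ is connected and $M$ is simply connected, $T$ is a diffeomorphism. Write $T^{-1}=(U,\Theta)$.

The Jacobian identity that expresses $T_\#m=P$ passes to the $C^1$ limit. The densities of $\mu$ in the successive charts converge pointwise to $\rho\circ T$, which is also a probability density. By Scheff\'e's lemma they converge in $L^1(m)$. Hence (G2) gives $\Theta_\#\mu=\sigma$.

\textbf{Step 3 (the score).}
Put $S=F^{-1}\circ U$ on $M$ and $S(0)=0$. By \eqref{eq:close}, $S$ is continuous at $0$ and $\{S\le\tau\}$ is compact for $\tau<\sup S$, so $S$ is regular. By \eqref{eq:eps}, $|S-S_0|\le\varepsilon$. Since $U$ is uniform under $P$, the score $S$ has distribution function $F$. This proves part 1.

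Part 2 follows from $\beta_T\equiv0$ and Lemma~\ref{lem:pde}.

It follows that $(\Pi_\tau)_\#\mu=T(F(\tau),\cdot)_\#\sigma$. As $T_\#m=P$, these measures disintegrate $P$ with respect to $S$. So do the measures $P(\cdot\mid S=\tau)$, by the coarea formula. Both families are weakly continuous in $\tau$, so they agree for every $\tau$. This proves part 3.
\end{proof}

The last example of Section~\ref{sec:examples} uses one more property of the construction. In that example, Step 1 of Lemma~\ref{lem:init} gives a chart that is radial for small $s$, so its defect vanishes there. When $\mu=P$, a stage changes the chart only on the supports of the $\chi_i$, where the defect is positive. Hence $S=S_0$ near the origin.

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

We use a relative energy argument in the manner of \citet{dafermos1979} and \citet{diperna1979}, together with the commutator estimate of \citet{cet1994}.

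\begin{lemma}[Uniqueness]\label{lem:unique}
Let $p$ be smooth and positive on $\R^d$, $d\ge2$, but not necessarily integrable. Let $S_1$ be a Morse score, and let $S_2\in C^{1,\gamma}_{\mathrm{loc}}(M)$ be a nondegenerate score with $1/3<\gamma\le1$. Put $U_i(y)=\int_{\{S_i\le S_i(y)\}}p$. If $U_1$ and $U_2$ solve \eqref{eq:pde}, then $U_1=U_2$.
\end{lemma}

\begin{proof}
Write $n_i=\nabla U_i/|\nabla U_i|$ and $X_i=\nabla U_i/|\nabla U_i|^2$. Let $\vartheta\in[0,\pi]$ be the angle between $n_1$ and $n_2$, and let $\ell=\log(|\nabla U_2|/|\nabla U_1|)$. Steps 1 and 2 apply to either score, and we drop the index there.

\textbf{Step 1 (the center).}
Let $\nabla S(y)=Ay+o(|y|)$. Small level sets are radial graphs of radius $(1+o(1))(2\tau/\theta^\top A\theta)^{1/2}$. In polar coordinates, the derivative of $\tau\mapsto\int_{\{S\le\tau\}}p$ is therefore $(c+o(1))\tau^{d/2-1}$ with $c>0$. So, as $t\to0$, $t^{1-d}\nabla U(ty)$ converges locally uniformly on $M$ to a positive multiple of $(y^\top Ay)^{d/2-1}Ay$.

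Passing to the limit in \eqref{eq:pde}, the field $(y^\top Ay)^{1-d/2}Ay/|Ay|^2$ is divergence free. At a unit eigenvector of $A$ with eigenvalue $a$, its divergence is $a^{-d/2}(\operatorname{tr}A/a-d)$. So all eigenvalues are equal. With $v_d$ the volume of the unit ball, it follows that
\[
\nabla U(y)=d\,v_d\,p(0)\,|y|^{d-2}y+o(|y|^{d-1}).
\]
This holds for both scores, so $\vartheta\to0$ and $\ell\to0$ at the origin.

\textbf{Step 2 (a conservation law).}
We claim that, for every $\zeta\in C_c^1(M,\R^d)$,
\begin{equation}\label{eq:noether}
\int p\,n^\top D\zeta\,n=\int\log|\nabla U|\,\dv(p\zeta).
\end{equation}
Let a superscript $\epsilon$ denote convolution with an even mollifier at scale $\epsilon$. The flux $J=pX$ is a smooth function of $(y,\nabla U)$. Taylor expansion of this function around $(y,\nabla U^\epsilon(y))$ gives, on the support of $\zeta$,
\[
J^\epsilon=p\,\nabla U^\epsilon/|\nabla U^\epsilon|^2+O(\epsilon^{2\gamma}).
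\]
Also $D^2U^\epsilon=O(\epsilon^{\gamma-1})$. Testing $\dv J^\epsilon=0$ against $\zeta\cdot\nabla U^\epsilon$ gives
\[
0=\int(\nabla U^\epsilon)^\top D\zeta\,J^\epsilon+\int p\,\zeta\cdot\nabla\log|\nabla U^\epsilon|+O(\epsilon^{3\gamma-1}).
\]
Integrate the second term by parts and let $\epsilon\to0$ to obtain \eqref{eq:noether}.

\textbf{Step 3 (relative energy).}
Let $\langle f\rangle_s=\int_{\{U_1=s\}}fp/|\nabla U_1|$, which is an average against a probability measure. Define
\[
H(s)=\langle\ell+\sin^2\vartheta\rangle_s,\qquad Q=n_2^\top DX_1\,n_2-n_1^\top DX_1\,n_1 .
\]
Take $\zeta=\chi(U_1)X_1$ for a smooth compactly supported $\chi$. Then $\dv(p\zeta)=p\chi'(U_1)$ and $D\zeta=\chi'n_1n_1^\top+\chi DX_1$. Subtracting the two instances of \eqref{eq:noether} gives $\int\chi'H\,ds=\int\chi\langle Q\rangle_s\,ds$. Thus
\begin{equation}\label{eq:H}
H'(s)=-\langle Q\rangle_s,\qquad H(0+)=0 .
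\end{equation}

Write $n_2=\cos\vartheta\,n_1+\sin\vartheta\,e$ with a unit vector $e\perp n_1$. Since $DX_1=|\nabla U_1|^{-2}(I-2n_1n_1^\top)D^2U_1$, the mixed terms cancel and
\begin{equation}\label{eq:Q}
Q=\frac{\sin^2\vartheta}{|\nabla U_1|^2}\big(e^\top D^2U_1\,e+n_1^\top D^2U_1\,n_1\big).
\end{equation}
Equation \eqref{eq:pde} says that $n_1^\top D^2U_1n_1$ equals the trace of $D^2U_1$ on $n_1^\perp$ plus $\nabla\log p\cdot\nabla U_1$. So the bracket in \eqref{eq:Q} is a positive multiple of
\[
e^\top D^2S_1\,e+\operatorname{tr}\big(D^2S_1|_{n_1^\perp}\big)+\nabla\log p\cdot\nabla S_1 .
\]
This is positive near the origin. Hence $H(s)\le0$ for small $s$.

\textbf{Step 4 (coercivity).}
Testing $\dv(pX_2)=0$ against $\chi(U_1)$ shows that $\langle X_2\cdot\nabla U_1\rangle_s=\langle e^{-\ell}\cos\vartheta\rangle_s$ is constant. By Step 1 it equals $1$. On any level where $\vartheta\le\pi/4$, Jensen's inequality gives $\langle\ell\rangle_s\ge\langle\log\cos\vartheta\rangle_s$. Therefore
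\begin{equation}\label{eq:coercive}
H(s)\ge\langle\log\cos\vartheta+\sin^2\vartheta\rangle_s\ge\tfrac14\langle\sin^2\vartheta\rangle_s .
\end{equation}
So $H=0$ and $\vartheta=0$ on all small levels.

Suppose this holds up to some level $s_*$ in the range of $U_1$. By continuity, $\vartheta\le\pi/4$ slightly beyond $s_*$. There \eqref{eq:H}, \eqref{eq:Q} and \eqref{eq:coercive} give $H\ge0$ and $H'\le CH$. Gr\"onwall's inequality gives $H=0$, and hence $\vartheta=0$, slightly beyond $s_*$. It follows that $H$ and $\vartheta$ vanish everywhere.

Then $\langle\ell\rangle_s=0$ and $\langle e^{-\ell}\rangle_s=1$, which force $\ell=0$. So $\nabla U_1=\nabla U_2$. Both functions vanish at the origin, so they are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Part 1 follows from Lemmas~\ref{lem:pde} and~\ref{lem:unique}.

For part 2, let $V(y)$ be the volume of $\{S\le S(y)\}$. Since $p$ is constant on level sets, $\nabla U=p\nabla V$. If $S$ is exact, \eqref{eq:pde} becomes $\dv(\nabla V/|\nabla V|^2)=0$. The volume function $v_d|y|^d$ of the score $|y|^2$ solves the same equation. Lemma~\ref{lem:unique} with weight $1$ gives $V=v_d|y|^d$, so $S$ is radial.

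Conversely, if $S$ and $p$ are radial, the trajectories lie on rays, and direction is independent of radius under $P$. So $S$ is exact for $(P,P)$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:stable} and~\ref{cor:finite}}\label{app:cors}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
Fix $y_0,y\in M$ and a compact shell $\{\tau_1\le S\le\tau_2\}\subset M$ containing both in its interior. On this shell $X_j=\nabla S^{(j)}/|\nabla S^{(j)}|^2$ converges uniformly to $\nabla S/|\nabla S|^2$, so $D\Theta\,X_j\to0$ uniformly.

The integral curve of $X_j$ through $y_0$ is parametrized by $S^{(j)}$. Since $S^{(j)}\to S$ uniformly on the shell, for large $j$ the curve stays in the shell until it reaches the level $S^{(j)}(y)$. The nonconformity flow is a time change of this arc. At the endpoint, $S\to S(y)$ and $\Theta\to\Theta(y_0)$. Hence the endpoint tends to $T(U(y),\Theta(y_0))=\Pi_{S(y)}(y_0)$. Finally, $(U(Y),\Theta(Y_0))$ has law $m$, so the limit has law $P$.
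\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
\textbf{Step 1 (measurable choice).}
Translate by $\hat y(x)$. The function $U_0(x,\cdot)$ is a reference score and is uniform under $\widehat P_x$. Consider the triples $(x,T,(U,\Theta))$, with $T\in C^1(Z,M)$ and $(U,\Theta)\in C^1(M,Z)$, for which the two maps are mutually inverse and
\[
\beta_T\equiv0,\qquad|U-U_0(x,\cdot)|\le\min\big\{\varepsilon,\tfrac U2,\tfrac{1-U}2\big\},\qquad T_\#m=\widehat P_x,\qquad\Theta_\#\mu_x=\sigma .
\]
The function spaces are Polish under $C^1_{\mathrm{loc}}$ convergence. Each condition can be checked on countably many points or test functions, so these triples form a Borel set. By the proof of Theorem~\ref{thm:main}, every $x$-section is nonempty.

The Jankov--von Neumann theorem \citep[Theorem 18.1]{kechris1995} states that such a set has a selection that is measurable for the $\sigma$-algebra generated by the analytic sets. The selection agrees with a Borel map outside a Borel null set for the law of $X$. This defines $T_x$, $\Theta_x$ and $U(x,\cdot)$. On the null set, put $U=U_0$.

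\textbf{Step 2 (the law of the sampler).}
Since $P_x\ll\widehat P_x$ and $U(x,\cdot)$ is uniform under $\widehat P_x$, the density $g$ exists. Let $Y_{0,i}\sim\mu_x$ be the base draws. The $i$-th endpoint is $T_x(S_i,\theta_i)$, where $S_i=U(X_i,Y_i)$ and $\theta_i=\Theta_x(Y_{0,i})$. The pairs $(S_i,\theta_i)$ are i.i.d.\ with law $g(s)\,dm$, and $T_x$ carries this law to $\widetilde P_x$. This proves part 1.

The integral $\int f\,dP_x^{\mathrm{CPD}}$ is the conditional expectation of $n^{-1}\sum_if(T_x(S_i,\theta_i))$ given the calibration data. Conditioning preserves the mean and does not increase the variance, which proves part 2.

For part 3, the law of $U(X,Y)$ has density $g$ under the truth and density $1$ under the model. The data processing inequality gives $0\le\int g\log g\le\mathbb E\,\mathrm{KL}(P_X\|\widehat P_X)<\infty$. Taking expectations in
\[
\log\frac{dP_X}{d\widetilde P_X}(Y)=\log\frac{dP_X}{d\widehat P_X}(Y)-\log g(U(X,Y))
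\]
completes the proof.
\end{proof}

\end{document}
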